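# REGRET WITHOUT COVERING NUMBERS IN CONTEXTUAL BANDITS WITH GENERAL FUNCTION CLASSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Is linearity what allows finite-action contextual bandits to avoid paying for the size of the model class? When does the eluder dimension alone determine the regret? General-purpose guarantees multiply the eluder dimension $d_E$ by a log-covering number, which can be as large as $d_E$ itself. Under oblivious contexts, we remove this factor for every convex class, every two-valued class, and every two-action policy class. For convex classes with $K$ actions per round, the regret is $\mathcal O(\inf_\epsilon\{\epsilon T+d_E(\epsilon)\log K/\epsilon\})$, which contains the sharp linear rate $\sqrt{dT\log T\log K}$ as a special case. For each two-valued or two-action policy class, the minimax regret at gap $\Delta$ is $\Theta(m\log T/\Delta)$, where $m$ is the appropriate eluder dimension, once $T$ is polynomially large in $m$, $1/\Delta$ and $K$. The same characterization holds for each symmetric convex class, up to a constant in the scale of the dimension. The main technical tool is a Gibbs distribution over sets of actions claimed to be bad: it learns from single noisy observations and, with high probability, never rules out a good action. A three-valued class shows that the covering number cannot be removed in general.

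## 1 Introduction

Linear contextual bandits have two well-known regret scales. Confidence sets for the whole parameter give $\widetilde{\mathcal O}(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). With $K$ actions per round and oblivious contexts, one factor of $\sqrt d$ can be replaced by a logarithm of $K$ (Auer, 2002; Chu et al., 2011; Li et al., 2024). Anonymous (2026) recently sharpened the second scale to $\sqrt{dT\log(1+T/d)\log K}$ for $\log K\le d$, using few policy updates.

For a general class $\mathcal F$, the known analogue is the first scale. The bound of Russo & Van Roy (2013) is $\widetilde{\mathcal O}(\sqrt{d_E\,T\log N})$, where $d_E$ is the eluder dimension and $N$ is a covering number. Gap-dependent upper bounds also contain $\log N$, while the corresponding lower bounds do not (Foster et al., 2021). Since $\log N$ is often comparable to $d_E$, the two sides can differ by a polynomial factor.

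The difficulty is that *contexts need not repeat*. If the learner could revisit an action, it could average away the noise and then reason as in a noiseless problem. With one observation per action, a wrong model can make up for the evidence against it by fitting noise elsewhere. The factor $\log N$ pays for this possibility. Linear analyses avoid it through the closed form of ridge regression, which general classes lack.

This leads to two questions:

1. *Can the covering number be removed beyond linear models?*
2. *If so, is the eluder dimension the exact complexity of each individual class?*

**Our contributions.** Both answers are positive for two different families of classes.

- **Every convex class.** `ACE` attains worst-case and gap-dependent bounds with $\log K$ or $\log(KT)$ in place of $\log N$, using $\widetilde{\mathcal O}(d_E)$ policy updates (Theorem 1).
- **Every two-valued class and every two-action policy class.** `COVE` has regret $\mathcal O(m\log(KT)/\Delta)$, where $m$ is an eluder dimension (Theorem 2). For policy classes, the mean rewards are arbitrary apart from the gap. A third algorithm, `DICE`, handles any class with separated values and makes at most as many updates as the eluder dimension (Theorem 3).
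- **Matching lower bounds for each class.** At long horizons, the gap-dependent bounds are tight for each two-valued class, each two-action policy class, and each symmetric convex class (Theorem 4). With i.i.d. contexts and many actions, a star number determines the worst-case regret of each symmetric convex class up to logarithms (Theorem 5).
- **A limit on such results.** For a class with three values, the product $d_E\log N$ is necessary up to logarithms, even with few actions and oblivious contexts (Proposition 1).

## 2 Related Work

**Table 1:** Regret guarantees. The first three rows suppress further logarithms and also allow adaptive contexts. Dimensions are defined in Section 3.1.

| Algorithm / Paper | Class | Regret |
|---|---|---|
| Russo & Van Roy (2013) | any | $\sqrt{d_E\,T\log N}$ |
| `SquareCB` (Foster & Rakhlin, 2020) | any | $\sqrt{KT\log N}$ |
| Foster et al. (2021) | any, gap $\Delta$ | $Kd_E\log N/\Delta$ |
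| `GATE` (Anonymous, 2026) | linear | $\sqrt{dT\log(1+T/d)\min\{d,\log K\}}$ |
| `ACE` (this paper) | any convex | $\sqrt{d_E\,T\log K}$ and $d_E\log(KT)/\Delta$ |
| `COVE` (this paper) | any two-valued | $d_+\log(KT)/\Delta$ |
| `COVE` (this paper) | any two-action policy class | $e(\Pi)\log T/\Delta$ |

**Finite-action linear and kernel bandits.** Layered elimination is due to Auer (2002) and was extended to kernels by Valko et al. (2013). Layer-dependent confidence levels appear in Auer & Ortner (2010) and Li et al. (2024). From Anonymous (2026), our starting point, we take the feedback protocol and the accounting that charges only errors beyond a confidence radius. Jin (2026) shows that adaptive contexts force regret $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$, so Theorem 1 needs obliviousness.

**General function classes.** Foster et al. (2021) define value and policy versions of the eluder dimension and the star number. Our block lower bounds follow their approach. For convex model classes, Foster et al. (2022) replace $\log N$ by the logarithm of the number of decisions; in a contextual problem the decisions are policies, not actions. Kong et al. (2021) control policy switches through sensitivities. Ma & Scarlett (2026) give a general lower bound for kernel bandits. Our convex estimator is the affine estimator of Donoho (1994).

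**Abstention and code sparsification.** Without noise, our discrete problems are close to the closure algorithm (Helmbold et al., 1990), apple tasting (Helmbold et al., 2000), and KWIK learning (Li et al., 2008). Weighting predictors that may abstain goes back to Freund et al. (1997). Our parameter $d_+$ is essentially the chain length used by Brakensiek & Guruswami (2025) to sparsify arbitrary codes. Lemma 7 adapts the contraction argument of Karger (1993). Related counting bounds appear in Benczúr & Karger (1996), Khanna et al. (2024), and Brakensiek & Guruswami (2025).

## 3 Preliminaries and Main Results

### 3.1 Model and feedback protocol

The learner knows a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and integers $T,K\ge2$. In round $t$ it sees a menu $A_t$ of at most $K$ actions, chooses $x_t\in A_t$, and earns $r_t=f^\star(x_t)+\eta_t$. Its regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in A_t}f^\star(x)-f^\star(x_t)\Big).$$

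Actions are points of $\mathcal X$. A menu may also contain one *default action*, whose mean in $[-1,1]$ is announced. We treat it as an extra point on which all members of $\mathcal F$ agree.

**Assumption 1.** *The function $f^\star\in\mathcal F$ and all menus are chosen before play. The noises are independent, centered, and 1-sub-Gaussian.*

An instance has *gap $\Delta\in(0,1]$* if every suboptimal action is worse than the best action of its menu by at least $\Delta$.

A batched learner uses one fixed action rule within each batch and receives that batch's rewards only when the batch ends. The decision to end a batch may use past menus and actions, but no unrevealed reward. We write $S_T$ for the number of nonterminal batch endpoints, or policy updates.

In the *two-action policy model*, the learner instead knows a class $\Pi\subseteq\{\pm1\}^{\mathcal Z}$ and sees an oblivious sequence of contexts $z_t\in\mathcal Z$. The means $\mu(z,\pm1)\in[-1,1]$ are arbitrary, except that some $\pi^\star\in\Pi$ is better than the other action by at least $\Delta$ at every context.

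**Definition 1 (Dimensions).** Let $\mathcal G=\mathcal F-\mathcal F$. Each quantity below is the largest $m$ for which the stated objects exist.

- The *eluder dimension* $d_E(\epsilon)$: a scale $\epsilon'\ge\epsilon$, points $x_1,\dots,x_m$, and $g_i\in\mathcal G$ with $g_i(x_i)>\epsilon'$ and $\sum_{j<i}g_i(x_j)^2\le\epsilon'^2$.
- The *star number* $s(\epsilon)$: points $x_1,\dots,x_m$ and $g_i\in\mathcal G$ with $g_i(x_i)>\epsilon$ and $\sum_{j\ne i}g_i(x_j)^2\le\epsilon^2$.
- The *exact eluder dimension* $d_0$: points $x_1,\dots,x_m$ and $g_i\in\mathcal G$ with $g_i(x_i)\ne0$ and $g_i(x_j)=0$ for $j<i$.
- The *one-sided eluder dimension* $d_+$: points $x_1,\dots,x_m$ and $f_0,\dots,f_m\in\mathcal F$ such that $f_0$ is negative at all the points, and $f_i$ is positive at $x_i$ and negative at $x_j$ for $j<i$.
- The *policy eluder dimension* $e(\Pi)$: contexts $z_1,\dots,z_m$ and $\pi_0,\dots,\pi_m\in\Pi$ such that $\pi_i$ differs from $\pi_0$ at $z_i$ and agrees with it at $z_j$ for $j<i$.

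A class is *symmetric* if $\mathcal F=-\mathcal F$, and *two-valued* if $\mathcal F\subseteq\{-\Delta,\Delta\}^{\mathcal X}$. It is *$\Delta$-separated* if any two distinct values at the same point differ by at least $\Delta$. Two-valued classes satisfy $d_+\le d_0\le d_E(\Delta)$. All implicit constants are universal.

### 3.2 Upper bounds and their optimality

**Theorem 1 (Convex classes).** *Let $\mathcal F$ be convex. For every $\epsilon\in(0,1]$, `ACE` can be tuned so that*

$$\mathbb ER_T=\mathcal O\Big(\epsilon T+\frac{d_E(\epsilon)\log K}{\epsilon}\Big),\qquad S_T=\mathcal O\big(d_E(\epsilon)\log^2(2/\epsilon)\big)\ \text{ on every path}.$$

*For instances with gap $\Delta$, it can be tuned so that*

$$\mathbb ER_T=\mathcal O\Big(\frac{(1+d_E(\Delta/16))\log(KT)}{\Delta}\Big).$$

Unit-norm linear classes have $d_E(\epsilon)=\mathcal O(d\log(2/\epsilon))$ (Russo & Van Roy, 2013). Optimizing $\epsilon$ therefore recovers the regret of `GATE` for $\log K\le d$.

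**Theorem 2 (Two-valued classes and policy classes).** *For every two-valued class, `COVE` satisfies*

$$\mathbb ER_T=\mathcal O\big((1+d_+)\log(KT)/\Delta\big).$$

*For every two-action policy class, it satisfies*

$$\mathbb ER_T=\mathcal O\big((1+e(\Pi))\log T/\Delta\big).$$

In the two-valued case `COVE` also has $R_T\le2\Delta T$. Its regret is therefore $\mathcal O(\sqrt{(1+d_+)T\log(KT)})$ for every $\Delta$.

**Theorem 3 (Separated classes).** *Let $\mathcal F$ be $\Delta$-separated, and allow menus of any size. With probability at least $1-1/T$, `DICE` plays a suboptimal action in at most*

$$d_0\big\lceil64\log(3T/\Delta)/\Delta^2\big\rceil$$

*rounds. It satisfies $S_T\le d_0$ on every path.*

**Theorem 4 (Optimality for each class).** *Let $m=d_E(8\Delta)$ for a symmetric convex class, $m=d_+$ for a two-valued class, and $m=e(\Pi)$ for a two-action policy class. Suppose $m\ge1$ and $T\ge(2m/\Delta)^8$. Then every learner has*

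$$\mathbb ER_T=\Omega(m\log T/\Delta)$$

*on some instance with gap $\Delta$ and two actions per round. In the last two cases, a batched learner whose expected regret is at most $\Delta T/(8m)$ on all such instances has $\mathbb ES_T\ge m/2$ on one of them.*

Thus, at these horizons and with $\log K=\mathcal O(\log T)$, the minimax regret is $\Theta(d_+\log T/\Delta)$ for each two-valued class and $\Theta(e(\Pi)\log T/\Delta)$ for each policy class.

For example, the noisy parities $x\mapsto-\Delta(-1)^{\langle w,x\rangle}$ on $\mathbb F_2^d$ have $d_+=d_0=\log_2|\mathcal F|=d$. Product bounds scale as $d^2/\Delta$. At long horizons, `DICE` attains regret $\Theta(d\log T/\Delta)$ with $\Theta(d)$ updates, and both orders are optimal.

**Theorem 5 (Worst-case regret with i.i.d. menus).** *Let $\mathcal F$ be convex, and define*

$$\epsilon_T=\inf\{\epsilon\ge T^{-1/2}:s(\epsilon)\le T\epsilon^2\}.$$

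*With menus drawn i.i.d. from an unknown distribution, the minimax regret is $\mathcal O(T\epsilon_T\log^3(KT))$. If $\mathcal F$ is also symmetric, $K\ge T$, and $\epsilon_T\ge16/\sqrt T$, then it is at least $T\epsilon_T/256$.*

In Theorem 5 we assume measurability, which is automatic for countable $\mathcal X$.

**Proposition 1 (Three values).** *Let $d\ge24$, and let $T\ge d^2$ be a multiple of $d$. There is a class with three values, $\log|\mathcal F|=d\log d$, and $\sup_\epsilon d_E(\epsilon)=\mathcal O(d\log d)$, whose minimax regret with $K=d$ is at least $d\sqrt T/32$.*

## 4 Algorithms: `COVE`, `ACE`, and `DICE`

### 4.1 Design principles

Each algorithm prevents a wrong model from profiting from noise in a different way.

`COVE` weights *partial* claims of the form "these stored actions are bad" and charges a fixed price for each independent step in a claim. Every false claim is compared with its own true part. The comparison involves only noise at good actions, and the algorithm turns out to be almost independent of that noise.

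`ACE` uses convexity to estimate each value by an affine function of the rewards. Its stochastic error is then one sub-Gaussian scalar per action.

`DICE` runs least squares only on a minimal subset of observations that is large relative to its own eluder dimension. On such a subset, few models are close to the truth.

### 4.2 Algorithm description

**Closed sets.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a class of sign patterns, and let $(x_i,y_i)_{i\le n}$ be stored observations. For $Q\subseteq[n]$, put

$$\mathcal H_Q=\{h\in\mathcal H:h(x_i)=-1\text{ for all }i\in Q\}.$$

We consider only sets with $\mathcal H_Q\neq\varnothing$. Such a set *rules out* $x$ if $h(x)=-1$ for every $h\in\mathcal H_Q$. Its *closure* is the set of indices $i$ such that it rules out $x_i$, and it is *closed* if it equals its closure. Closure is monotone, so intersections of closed sets are closed.

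The *height* $\operatorname{ht}(Q)$ is the largest number of strict inclusions in a chain of closed sets ending at $Q$. Given a margin $\tau\in(0,1]$, a closed set has weight

$$W(Q)=\beta^{\operatorname{ht}(Q)}\exp\Big(-\tau\sum_{i\in Q}y_i\Big),\qquad\beta=\frac1{4KT^3}.\tag{1}$$

**Algorithm 1: `COVE` (Closed-set Optimistic Voting with Exponential weights).** For a two-valued class, take $\mathcal H=\mathcal F/\Delta$ and $\tau=\Delta$. In round $t$:

1. If a default action has mean at least $\Delta$, play it and end the round.
2. For each other action $x$, let $p_t(x)$ be the fraction of the weight (1) on closed sets that do not rule out $x$.
3. Draw $U_t$ uniformly from $[1/2,1]$. Say that $x$ *passes* if $p_t(x)\ge U_t$.
4. If some action passes, play the first such action and store it with its reward.
5. Otherwise, play the default if there is one with mean above $-\Delta$, and the first nondefault action if not. Store nothing.

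Section 5.3 gives the version for policy classes.

**Wide actions.** For a list of points $X$, write $\|g\|_X^2=\sum_{x'\in X}g(x')^2$. Call $x$ *$(\epsilon,b)$-wide for $X$* if some $g\in\mathcal G$ has $g(x)>\epsilon$ and $\|g\|_X^2\le b$.

**Algorithm 2: `ACE` (Affine Confidence Elimination).** The inputs are a depth $J$ and a number $H\ge1$. Put $\epsilon_j=2^{-j}$ and $b_j=8\log(4^{J-j+1}KH)$. Layer $j$ keeps a list $X_j$ and a snapshot $\bar X_j$, both initially empty. In each round:

1. Before the menu arrives, check for each $j$ whether some $g\in\mathcal G$ has $b_j+\|g\|_{X_j}^2>2(b_j+\|g\|^2_{\bar X_j})$. If so, end the batch and set $\bar X_j=X_j$ for those layers only.
2. Let $A$ be the menu. For $j=1,\dots,J$:
   - If an action of $A$ is $(\epsilon_j,b_j)$-wide for $\bar X_j$, play the first such action, append it to $X_j$, and end the round.
   - Otherwise, estimate each action of $A$ from the rewards of $\bar X_j$ using Lemma 5. Keep the actions within $2\epsilon_j$ of the largest estimate.
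3. Play any remaining action.

**Dense sets.** For $V\subseteq\mathcal F$ and a set $Q$ of past rounds, let $\rho_V(Q)$ be the exact eluder dimension of $V$ on the actions played in $Q$. Put $\lambda=\lceil64\log(3T/\Delta)/\Delta^2\rceil$. A nonempty $Q$ is *dense* if $|Q|\ge\lambda\rho_V(Q)$.

**Algorithm 3: `DICE` (Dense-subset Identification and Commitment).** Start with $V=\mathcal F$ and an empty pending set $P$. In each round:

1. If two members of $V$ disagree on an available action, play such an action and add the round to $P$. Otherwise, play the action that is best under $V$.
2. While $P$ has a dense subset, choose an inclusion-minimal one, $Q$, by a fixed rule. Obtain its rewards and compute a least-squares fit over $V$ on $Q$ alone. Restrict $V$ to the functions that agree with the fit on $Q$, and remove $Q$ from $P$.

## 5 Regret and Policy Update Analysis

### 5.1 Unread noise keeps its law

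**Lemma 1.** *Let $\zeta_1,\dots,\zeta_T$ be independent, and independent of a procedure's random seeds. Suppose the procedure decides whether to read $\zeta_t$ using only its seeds and the variables it has already read. Given the seeds, the set $I$ of rounds read, and $(\zeta_t)_{t\in I}$, the other variables are independent and have their original laws.*

*Proof.* For a fixed $I_0\subseteq[T]$, the event $\{I=I_0\}$ is determined by the seeds and $(\zeta_t)_{t\in I_0}$. These are independent of $(\zeta_t)_{t\notin I_0}$. □

Obliviousness enters through this lemma: the menus carry no information about unread noise.

### 5.2 False claims have negligible weight

We analyze `COVE` in a setting that covers both parts of Theorem 2. There is a true pattern $h^\star\in\mathcal H$, and a point is *positive* or *negative* according to $h^\star$. A stored signal $y_i$ has mean $h^\star(x_i)\mu_i$ with $\mu_i\in[\tau,1]$, and fresh 1-sub-Gaussian noise. In each round the algorithm stores at most one point, chosen among the passing actions using only the passing set and its seeds. Here $d_+$ is the one-sided eluder dimension of $\mathcal H$.

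The set $Q^\star$ of stored negative indices is closed. Call a closed set *sound* if it is contained in $Q^\star$. A sound set $Q$ has $h^\star\in\mathcal H_Q$, so it never rules out a positive point.

**Lemma 2 (Heights).** *We have $\operatorname{ht}(Q^\star)\le d_+$. For each closed $Q'$ and $k\ge1$, at most $n^k$ closed sets $Q\supsetneq Q'$ have height $\operatorname{ht}(Q')+k$.*

*Proof.* Take a chain of closed sets $Q_0\subsetneq\dots\subsetneq Q_m=Q^\star$, and choose $i_j\in Q_j\setminus Q_{j-1}$. Since $Q_{j-1}$ is closed, some $h_j\in\mathcal H_{Q_{j-1}}$ is positive at $x_{i_j}$. It is negative at $x_{i_1},\dots,x_{i_{j-1}}$, and $h^\star$ is negative at all $m$ points. Hence $m\le d_+$.

For the second claim, start from $Q'$, and repeatedly add a missing index of $Q$ and take the closure. Each step stays inside $Q$ and raises the height, so $Q$ is reached within $k$ steps. It is therefore determined by $Q'$ and a list of $k$ indices, with repetitions allowed. □

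Define the *ideal run* by replacing $p_t(x)$ with $\tilde p_t(x)$, the same fraction computed over sound sets only. It uses the same seeds and noises as the real run. Every positive action passes in the ideal run, because its fraction equals one.

**Lemma 3 (Coupling).** *The real and ideal runs coincide with probability at least $1-1/T$.*

*Proof.* Consider the ideal history before round $t$, and let

$$\delta_t=\frac{\sum_{Q\text{ unsound}}W(Q)}{\sum_{Q\text{ sound}}W(Q)}.$$

Sound weights involve only signals at negative points, so the ideal run never reads the noise at a positive point. Condition on its seeds and on all the noise it reads. This fixes the stored points, the closed sets, and the sound weights. By Lemma 1, the signals at positive points remain independent, and each satisfies

$$\mathbb Ee^{-\tau y_i}\le e^{-\tau\mu_i+\tau^2/2}\le1.$$

For an unsound $Q$, the set $Q'=Q\cap Q^\star$ is closed and sound, and $k=\operatorname{ht}(Q)-\operatorname{ht}(Q')\ge1$. Moreover,

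$$W(Q)=W(Q')\,\beta^k\exp\Big(-\tau\sum_{i\in Q\setminus Q^\star}y_i\Big).$$

Its conditional expectation is at most $W(Q')\beta^k$. Group the unsound sets by $(Q',k)$ and apply Lemma 2:

$$\mathbb E\delta_t\le\sum_{k\ge1}(T\beta)^k\le2T\beta.$$

On the ideal history, $|p_t(x)-\tilde p_t(x)|\le\delta_t$ for every $x$. The threshold $U_t$ is independent of this history and has density $2$. Hence the two passing sets differ with probability at most $2K\,\mathbb E\delta_t\le4KT\beta$. The runs agree until this first happens. A union bound over rounds gives $4KT^2\beta=1/T$. □

### 5.3 Each bad play lowers a bounded potential

**Lemma 4 (Potential).** *In the ideal run,*

$$\mathbb E\sum_{i\in Q^\star}\mu_i\le\frac6\tau\big(d_+\log(1/\beta)+T\beta\big),$$

*where $Q^\star$ is taken at the end of the run.*

*Proof.* Define

$$Z=\sum_{Q\text{ sound}}\beta^{\operatorname{ht}(Q)}\exp\Big(\tau\sum_{i\in Q^\star\setminus Q}y_i\Big).$$

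Initially $Z=1$. The term $Q=Q^\star$ and Lemma 2 give $Z\ge\beta^{d_+}$ at all times. Storing a positive point changes neither the sound sets nor their heights, so it leaves $Z$ unchanged.

Now suppose that a negative point $x$ is stored with index $n+1$ and signal $y$ of mean $-\mu$. Every new sound set restricts on $[n]$ to an old sound set. Sending an old closed set to its new closure preserves strict inclusions, so it does not lower the height. There are two cases for an old sound set $Q$.

- *$Q$ rules out $x$.* Its only closed extension is $Q\cup\{n+1\}$, and its term in $Z$ does not increase.
- *$Q$ does not rule out $x$.* Then $Q$ stays closed, and its term is multiplied by at most $e^{\tau y}$. The set $Q\cup\{n+1\}$ may also be closed. In that case its height is larger by at least one, so it contributes at most $\beta$ times the old term.

The second case carries the fraction $\tilde p=\tilde p_t(x)\ge1/2$ of $Z$. Therefore

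$$Z_{\rm new}/Z\le1-\tilde p+\tilde p\,e^{\tau y}+\beta.$$

Since $\tau\le\mu\le1$, we have $\mathbb Ee^{\tau y}\le e^{-\tau\mu/2}\le1-\tau\mu/3$. Using $\log u\le u-1$,

$$\mathbb E\big[\log(Z_{\rm new}/Z)\mid\text{past},x\big]\le\beta-\tau\mu/6.$$

Sum over rounds and use $\log Z\ge-d_+\log(1/\beta)$. □

**Proof of Theorem 2.** Consider first a two-valued class. Every round costs at most $2\Delta$. In the ideal run, Step 1 is optimal, and so is a positive action played in Step 4. Step 5 is reached only when no positive action is available, so it is also optimal. The ideal regret is thus at most $2\sum_{i\in Q^\star}\mu_i$. Lemmas 3 and 4 give

$$\mathbb ER_T\le\frac{12}{\Delta}\big(d_+\log(4KT^3)+1\big)+2\Delta.$$

For a policy class, let the points be pairs $(z,a)$, and let $\mathcal H$ consist of the patterns $(z,a)\mapsto a\pi(z)$. Then $d_+=e(\Pi)$. Put $\tau=\Delta/4$ and test the two pairs $(z_t,\pm1)$ as in Steps 2 and 3.

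- If exactly one pair passes, play its action. If none passes, play either action. Store nothing.
- If both pass, draw independent uniform signs $a,a'$. Play $a'$ and store the point $(z_t,a)$ with signal $y=aa'r_t/2$.

Let $G_t\in[\Delta,2]$ be the gap at $z_t$. Given $a$, the signal has mean $a\pi^\star(z_t)G_t/4$. Its noise is

$$\tfrac12aa'\Big(\tfrac12\big(\mu(z_t,1)+\mu(z_t,-1)\big)+\eta_t\Big),$$

which is centered and 1-sub-Gaussian. Lemmas 3 and 4 therefore apply, with $\zeta_t=(a',\eta_t)$.

In the ideal run the optimal action always passes, so regret arises only when both pairs pass. Such a round has expected regret $G_t/2$. With probability $1/2$ it stores a negative point with $\mu_i=G_t/4$. The ideal expected regret thus equals $4\,\mathbb E\sum_{i\in Q^\star}\mu_i$, which Lemma 4 bounds. Failure of the coupling adds at most $2$. □

### 5.4 Convexity gives pointwise confidence intervals

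If $\mathcal F$ is convex, then $\mathcal G$ is convex and symmetric. In particular, it is closed under multiplication by scalars in $[-1,1]$.

**Lemma 5 (Affine estimation; after Donoho, 1994).** *If $x$ is not $(\epsilon,b)$-wide for $X=(x_1,\dots,x_n)$, there are $w_0\in\mathbb R$ and $w\in\mathbb R^n$ with $\|w\|_2\le\epsilon/\sqrt b$ such that*

$$\Big|w_0+\sum_iw_if(x_i)-f(x)\Big|\le\epsilon/2\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Scaling $g$ down if necessary shows that every $g\in\mathcal G$ satisfies $g(x)\le\epsilon\max\{1,\|g\|_X/\sqrt b\}$. Hence

$$\sup_{g\in\mathcal G}\ \min_{\|w\|_2\le\epsilon/\sqrt b}\Big(g(x)-\sum_iw_ig(x_i)\Big)\le\epsilon.$$

Only finitely many values of $g$ are involved, the objective is affine in each argument, and the ball is compact. The minimax theorem (Sion, 1958) gives one $w$ that works for all $g$. The values $f(x)-\sum_iw_if(x_i)$ then lie in an interval of length $\epsilon$. Let $w_0$ be its midpoint. □

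The estimate is $\hat f(x)=w_0+\sum_iw_ir_i$, with coefficients chosen by a fixed rule from $(x,X)$. For a fixed list $X$ and $u\ge0$,

$$\mathbb P\big(|\hat f(x)-f^\star(x)|>\epsilon+u\big)\le2\exp\Big(-\frac b8-\frac{bu}{2\epsilon}\Big).\tag{2}$$

**Lemma 6 (Counting wide points; after Russo & Van Roy, 2013).** *If each point of a list is $(\epsilon,b)$-wide for its predecessors, the list has length at most $(b/\epsilon^2+1)d_E(\epsilon)$.*

*Proof.* Place the points, in order, into $\lfloor b/\epsilon^2\rfloor+1$ buckets. The witness of a new point has squared norm at most $\epsilon^2$ on some bucket; put the point there. Every bucket is then an eluder sequence. □

**Proof of Theorem 1: regret.** The lists $X_j,\bar X_j$ and the sets reaching layer $j$ depend only on the rewards of earlier layers. By Lemma 1, inequality (2) applies to layer $j$ conditionally on them.

If layer $j$ eliminates in round $t$, let $\xi_{j,t}=\max_{x\in A}(|\hat f(x)-f^\star(x)|-\epsilon_j)_+$; otherwise let $\xi_{j,t}=0$. Integrating (2) gives

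$$\mathbb E\xi_{j,t}\le K\epsilon_je^{-b_j/8}=\frac{2^{-(J-j)}\epsilon_J}{4H},\qquad\sum_{t,j}\mathbb E\xi_{j,t}\le\frac{T\epsilon_J}{2H}.\tag{3}$$

An elimination lowers the best remaining mean by at most $2\xi_{j,t}$. Each survivor is within $4\epsilon_j+2\xi_{j,t}$ of the best incoming mean. Hence a survivor of layer $j$ has gap at most

$$4\epsilon_j+2\sum_{k\le j}\xi_{k,t}.\tag{4}$$

This also holds for $j=0$, since all gaps are at most $2$.

By Step 1, a witness with $\|g\|_{\bar X_j}^2\le b_j$ has $\|g\|_{X_j}^2\le3b_j$. Lemma 6 therefore gives

$$|X_j|\le4b_jd_E(\epsilon_j)/\epsilon_j^2.\tag{5}$$

Apart from the $\xi$ terms, the plays assigned to layers cost at most

$$\sum_{j=1}^J8\epsilon_j|X_j|=\mathcal O\big(d_E(\epsilon_J)\log(KH)/\epsilon_J\big).$$

For the first regret bound, take $H=1$ and $\epsilon_J\in[\epsilon,2\epsilon)$. By (3) and (4), all remaining costs total $\mathcal O(T\epsilon)$.

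For the gap bound, take $H=T$ and $\epsilon_J\in(\Delta/16,\Delta/8]$. A play in Step 3 has gap either zero or at least $\Delta\ge8\epsilon_J$. By (4), its gap is then at most $4\sum_j\xi_{j,t}$. By (3), all remaining costs total $\mathcal O(\Delta)$.

**Proof of Theorem 1: updates.** Fix a layer, write $b=b_j$, and list its points as $x_1,x_2,\dots$. Put

$$\sigma_i=\sup_{g\in\mathcal G}\frac{g(x_i)^2}{b+\sum_{k<i}g(x_k)^2}\le\frac4b.$$

Consider the points added between two consecutive refreshes, and let $g$ trigger the later one. The numerators for this $g$ sum to more than $b+\|g\|^2_{\bar X_j}$, and each denominator is at most twice that quantity. Thus each refresh uses more than $1/2$ of $\sum_i\sigma_i$.

If $\sigma_i>\alpha^2/b$, dividing a witness by $(1+\sum_{k<i}g(x_k)^2/b)^{1/2}$ shows that $x_i$ is $(\alpha,b)$-wide for its predecessors. By Lemma 6, for $\alpha\le1$ this happens at most $2b\,d_E(\alpha)/\alpha^2$ times.

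For each $\alpha=1,\tfrac12,\dots,\epsilon_j$, the indices with $\sigma_i\in(\alpha^2/b,4\alpha^2/b]$ therefore contribute at most $8d_E(\epsilon_j)$. By (5), the other indices contribute at most $4d_E(\epsilon_j)$. Layer $j$ refreshes $\mathcal O(j\,d_E(\epsilon_j))$ times, and summing over $j$ completes the proof. □

### 5.5 Minimal dense sets are decoded exactly

**Lemma 7.** *Fix a $\Delta$-separated $V\ni f^\star$ and an inclusion-minimal dense set $Q$ with $|Q|\le T$. Least squares on $Q$ recovers $f^\star$ on all of $Q$ with probability at least $1-T^{-5}$.*

*Proof.* Write $\rho=\rho_V(Q)$. Minimality gives $|C|\le\lambda\rho_V(C)$ for every proper subset $C$. Hence

$$|Q\setminus C|\ge\lambda\big(\rho-\rho_V(C)\big)\qquad\text{for all }C\subseteq Q.\tag{6}$$

Consider a pattern $f|_Q$, with $f\in V$, that differs from $f^\star$ on a set $D$ of size $w\ge1$. Any point of $D$ extends an exact eluder sequence in $Q\setminus D$, so (6) gives $w\ge\lambda$. Put $k=\lceil w/\lambda\rceil\le2w/\lambda$.

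We count these patterns by random contraction. For $C\subseteq Q$, let $\operatorname{cl}(C)$ be the set of indices at which every member of $V$ that agrees with $f^\star$ on $C$ still agrees with $f^\star$. Start with $C=\operatorname{cl}(\varnothing)$. While $j=\rho-\rho_V(C)$ exceeds $k$, choose $i$ uniformly from $Q\setminus C$ and replace $C$ by $\operatorname{cl}(C\cup\{i\})$.

Each step lowers $j$. As long as no chosen index lies in $D$, the set $C$ is disjoint from $D$. By (6), a step chooses an index of $D$ with probability at most $w/(\lambda j)\le k/j$. The final $C$ thus avoids $D$ with probability at least

$$\prod_{j=k+1}^{\rho}(1-k/j)\ge T^{-k}.$$

For the final $C$, consider the functions that agree with $f^\star$ on $C$. Repeatedly branch on the value at an index where the remaining functions disagree. Every branch extends an exact eluder sequence in $C$, so its depth is at most $k$. Each index takes at most $3/\Delta$ values, so at most $(3/\Delta)^k$ patterns remain.

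It follows that at most $(3T/\Delta)^k\le e^{w\Delta^2/32}$ patterns are at distance $w$. Each of them fits at least as well as $f^\star$ with probability at most $e^{-w\Delta^2/8}$. Summing over $\lambda\le w\le T$ gives at most $Te^{-3\lambda\Delta^2/32}\le T^{-5}$. □

**Proof of Theorem 3.** At the start of each round, $P$ has no dense subset. Suppose Step 2 removes a nonempty set $P'$ in total and changes $V$ to $V'$. The set $P'$ contains the newest round, so $\rho_V(P')\ge1$. Without that round it is empty or not dense, so $|P'|\le\lambda\rho_V(P')$.

All members of $V'$ agree on $P'$. Concatenating exact eluder sequences gives

$$d_0(V)\ge\rho_V(P')+d_0(V').$$

At the end, $|P|\le\lambda d_0(V)$. Summing over rounds shows that at most $\lambda d_0$ rounds ever enter $P$, and that at most $d_0$ rounds request rewards. Both counts hold on every path.

Finally, consider the run in which every fit is replaced by $f^\star$. This run is deterministic and performs at most $T$ fits. By Lemma 7, the real run equals it with probability at least $1-T^{-4}$. In that run, every round that does not enter $P$ is optimal. □

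## 6 Scope and Limitations

The results are statistical. `COVE` and `DICE` may take exponential time, and an efficient version for parities would learn parities with noise. The action rule of `ACE` involves only convex programs, but its refresh test need not be convex.

The gap-dependent algorithms are given $\Delta$. Theorem 4 requires polynomially long horizons and, for value classes, a default action. We do not determine the regret of every class for all pairs $(T,K)$. For linear classes, the update bound of `ACE` exceeds that of `GATE` by logarithmic factors. We also do not know whether Theorem 2 survives when contexts react to past rewards.

## A Basic Tools

All lower bounds use independent $N(0,1)$ noise. We use the following standard facts (see Lattimore & Szepesvári, 2020, Chapters 14 and 15).

- If two instances with means $f,f'$ share their menus, the relative entropy between their histories is $\frac12\mathbb E_f\sum_t(f-f')(x_t)^2$.
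- Pinsker's inequality: $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- The Bretagnolle–Huber inequality: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- Data processing: $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$.

Suppose a fixed menu has $m$ actions, with history laws $P_0,P_1,\dots,P_m$, and let $\phi_i$ be the fraction of rounds in which action $i$ is played. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_{i=1}^m\mathbb E_i\phi_i\le\frac1m+\sqrt{\frac1{2m}\sum_{i=1}^m\mathrm{KL}(P_0\|P_i)}.\tag{7}$$

**Lemma 8 (Thinning).** *Let a nonnegative $n\times n$ matrix have zero diagonal and total sum at most $Bn$, where $B\ge1$. It has a principal submatrix of order at least $n/(8B)$ whose row and column sums are all at most one.*

*Proof.* Keep each index independently with probability $p=1/(4B)$. Then delete every index whose remaining row or column sum exceeds one. The number of deletions is at most twice the remaining total. The expected number of indices left is at least $pn-2p^2Bn=n/(8B)$. □

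## B Regret and Feedback Lower Bounds

This section proves Theorem 4.

**A common configuration.** In each case we find a level $c$, points $x_1,\dots,x_\ell$ with $m/128\le\ell\le m$, and admissible mean functions $f_0,\dots,f_\ell$ such that

$$f_0(x_j)\le c-\Delta,\qquad f_i(x_j)\le c-\Delta\ \ (j<i),\qquad f_i(x_i)\ge c+\Delta,$$

$$\sum_{i\ge j}(f_i-f_0)(x_j)^2\le17\Delta^2\quad\text{for every }j.\tag{8}$$

*Two-valued classes.* Take $c=0$ and a sequence witnessing $d_+$.

*Policy classes.* Take a sequence witnessing $e(\Pi)$. Give the action of $\pi_0$ mean $c=0$ in every instance, so that it serves as the default. In instance $i$, give the other action mean $\Delta$ where $\pi_i$ chooses it and $-\Delta$ elsewhere. Let $x_j$ be that other action at $z_j$.

*Symmetric convex classes.* Here $\mathcal G=2\mathcal F$. Rescaling the witnesses for $d_E(8\Delta)$ gives $f_i\in\mathcal F$ with $f_i(x_i)=4\Delta$ and $\sum_{j<i}f_i(x_j)^2\le16\Delta^2$. Apply Lemma 8 with $B=16$ to the matrix $\mathbf 1\{j<i\}f_i(x_j)^2/\Delta^2$. The retained subsequence satisfies (8) with $f_0=0$ and $c=2\Delta$.

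**Instances.** Use $\ell$ blocks of $n=\lfloor T/\ell\rfloor$ rounds. Block $j$ offers $x_j$ and the default with mean $c$. Instance $0$ uses $f_0$ and repeats its last menu in any leftover rounds. Instance $i$ uses $f_i$, has the same menus through block $i$, and repeats the menu of block $i$ afterwards. All these instances have gap $\Delta$. Let $R$ be the learner's largest expected regret among them.

**Regret.** Let $N_j$ count the plays of $x_j$ in block $j$. Let $D_i$ be the relative entropy from instance $0$ to instance $i$ through block $i$. Applying the Bretagnolle–Huber inequality to $\{N_i>n/2\}$ gives

$$2R\ge\tfrac14\Delta ne^{-D_i}.$$

The horizon condition implies $n\ge T^{7/8}$ and $m/\Delta^2\le T^{1/4}$. If $R>\Delta\sqrt n/8$, then $R\ge mT^{3/16}/(8\Delta)$, which proves the claim.

Otherwise $D_i\ge\frac12\log n$ for every $i$. By (8),

$$\frac\ell2\log n\le\sum_iD_i\le\frac{17\Delta^2}2\sum_j\mathbb E_0N_j\le\frac{17\Delta}2R.$$

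Hence $R\ge\ell\log n/(17\Delta)=\Omega(m\log T/\Delta)$.

**Updates.** For two-valued and policy classes, $\ell=m$, and instances $0$ and $i$ are identical before block $i$. Let $E_i$ be the event that no batch ends between the first and last actions of block $i$. On $E_i$, no reward from that block is seen before its last action. The event $E_i$, and the actions taken on it, therefore have the same law under both instances.

Each of those actions costs $\Delta$ under exactly one of the two instances, so $2R\ge\Delta n\,\mathbb P_0(E_i)$. If $R\le\Delta T/(8m)\le\Delta n/4$, then $\mathbb P_0(E_i)\le1/2$ for every $i$. Summing over blocks gives $\mathbb E_0S_T\ge m/2$. □

## C Convex Classes with I.I.D. Menus

This section proves Theorem 5. For convex classes, $s(\epsilon)$ is nonincreasing, because witnesses can be scaled down.

### C.1 Upper bound

**A leave-one-out count.** Let $b\ge\epsilon^2$. In any list, at most $8b\,s(\epsilon)/\epsilon^2$ points are $(\epsilon,b)$-wide for the rest of the list. To see this, apply Lemma 8 with $B=b/\epsilon^2$ to the matrix $\mathbf 1\{k\ne i\}g_i(x_k)^2/\epsilon^2$ formed from their witnesses. The retained points witness the star number.

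**The algorithm.** Assume $\epsilon_T<1/2$, since otherwise the bound is trivial. Choose $J$ with $\epsilon_J=2^{-J}\in(\epsilon_T,2\epsilon_T]$, and put

$$M=\lfloor\log_2K\rfloor+1,\qquad b=8\log(2KJMT),\qquad n_j=\lceil T\epsilon_J/\epsilon_j\rceil.$$

Phase $j\le J$ consists of $M$ batches of $n_j$ rounds, and the algorithm stops whenever the horizon is reached. Completed phases assign an active subset to every possible menu and may mark the menu as *frozen*. Initially all actions are active.

For a menu that is not frozen, let $B_0$ be its active set at the start of phase $j$. Let $B_k$ consist of the actions in $B_{k-1}$ that are $(\epsilon_j,b)$-wide for the points recorded in batch $k$.

During batch $k$, if the menu is not frozen and $B_{k-1}\neq\varnothing$, play a uniform action of $B_{k-1}$ and record it. In every other round, including those after phase $J$, play any active action without recording it.

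At the end of the phase, freeze the menus with $B_M\ne\varnothing$. For any other unfrozen menu, estimate each active action by Lemma 5 from the first batch for which it is not wide. Keep the actions within $2\epsilon_j$ of the largest estimate.

**Accuracy.** The points recorded in a batch do not depend on that batch's rewards. By (2), all estimates for a fresh menu are accurate to their phase's $\epsilon_j$ with probability at least $1-1/T$. On this event, the actions that are active on entering phase $j$ have gap at most $4\epsilon_{j-1}$.

**Freezing.** Condition on the earlier batches. The rounds of batch $k$ and one fresh round give $n_j+1$ exchangeable recorded points, some of which may be absent. The leave-one-out count gives

$$\mathbb E\frac{|B_k|}{\max\{1,|B_{k-1}|\}}\le\frac{8b\,s(\epsilon_j)}{\epsilon_j^2n_j}\le\frac{8b\,\epsilon_J}{\epsilon_j}.$$

Here the ratio is zero for menus frozen earlier, and we used $s(\epsilon_j)\le s(\epsilon_J)\le T\epsilon_J^2$. If $B_M\neq\varnothing$, then one of the $M$ ratios exceeds $1/2$. A fresh menu is therefore frozen in phase $j$ with probability at most $16Mb\,\epsilon_J/\epsilon_j$.

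Adding the costs of the phases, of frozen menus, and of the final rounds gives

$$\mathbb ER_T\le\sum_{j=1}^J8\epsilon_j\Big(Mn_j+\frac{16Mb\,T\epsilon_J}{\epsilon_j}\Big)+4T\epsilon_J+2=\mathcal O(JMb\,T\epsilon_J).$$

### C.2 Lower bound

Let $\epsilon=\epsilon_T/2\le1$. Then $s(\epsilon)>T\epsilon^2\ge64$. Take $\lceil T\epsilon^2\rceil\le K$ points witnessing the star number, and rescale so that $g_i(x_i)=\epsilon$.

Lemma 8 with $B=4$ leaves $m\ge T\epsilon^2/32\ge2$ points on which the off-diagonal row and column sums of $g_i(x_j)^2$ are at most $\epsilon^2/4$. Offer these points in every round, and take $f_0=0$ and $f_i=g_i/16\in\mathcal F$.

Under $f_i$, every action other than $x_i$ has gap at least $\epsilon/32$. Also,

$$\frac1m\sum_i\mathrm{KL}(P_0\|P_i)\le\frac T{2m}\cdot\frac{5\epsilon^2}{4\cdot256}\le\frac5{64}.$$

By (7), some $i$ has $\mathbb E_i\phi_i\le3/4$. Its expected regret is at least $T\epsilon/128=T\epsilon_T/256$. □

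## D A Three-Valued Class Needs the Covering Number

This section proves Proposition 1.

**Construction.** Put $\alpha=\sqrt{d/(16T)}$ and $\gamma=\alpha\sqrt d\le1/4$. Let $\mathcal X=[d]^2$. For $w\in[d]^d$, define

$$f_w(j,a)=\begin{cases}\gamma,&a=w_j,\\ \alpha B_w(j,a),&a\ne w_j,\end{cases}$$

where the $B_w(j,a)$ are independent fair bits, fixed below.

**Eluder dimension.** Let $n=\lceil200d\log d\rceil$ and $k=\lceil33\log d\rceil$. Suppose that an eluder sequence of length $2n$ exists. Its scale is less than $\gamma$. Its points are distinct, and so are the unordered pairs $\{w,w'\}$ that witness them.

Wherever $B_w\ne B_{w'}$, we have $|f_w-f_{w'}|\ge\alpha$, except at the at most $d$ points where both functions equal $\gamma$. Each of the last $n$ pairs therefore has at most $\gamma^2/\alpha^2+d=2d\le n/4$ bit disagreements on the first $n$ points.

Since $n>\binom k2$, these pairs, viewed as edges, contain a forest with $k$ edges. Along a forest, the bitwise differences are independent and uniform. By Hoeffding's inequality, each has at most $n/4$ ones with probability at most $e^{-n/8}$.

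Using $|\mathcal F|^2\le e^{n/16}$, a union bound over points and forests shows that such a sequence exists with probability at most

$$d^{2n}|\mathcal F|^{2k}e^{-kn/8}\le\exp(2n\log d-kn/16)<1.$$

Fix bits for which none exists. Then $d_E(\epsilon)<2n$ for every $\epsilon$.

**Regret.** Draw $w$ uniformly. Use $d$ blocks of $T/d$ rounds, with block $j$ offering $\{j\}\times[d]$. Let $E$ be the event that the action of value $\gamma$ is played in at least half of all rounds. Write $P$ for the joint law of $w$ and the history, and $P'$ for that law when all bits are replaced by zero.

Under $P'$, the coordinate $w_j$ is uniform given everything before block $j$. Apply (7) within that block, with all means zero as the reference. The average relative entropy is $(T/d)\gamma^2/(2d)=1/32$. Hence the conditional expected fraction of optimal plays is at most $1/d+1/8\le1/4$. The Azuma–Hoeffding inequality over the $d$ blocks gives $P'(E)\le e^{-d/8}$.

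On the other hand, $\mathrm{KL}(P\|P')\le T\alpha^2/2=d/32$. Data processing gives

$$P(E)\le\frac{d/32+\log2}{d/8}\le\frac12.$$

The expected regret is therefore at least $T(\gamma-\alpha)/4\ge T\gamma/8=d\sqrt T/32$. □
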